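# Sharp Distribution-Free Rates for Learning to Learn In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

A few shot meta-learner is trained on $m$ tasks and must label a query from a new task after seeing $k$ demonstrations. Mroueh [2023] bounded its excess risk for predictors that are Lipschitz in the Wasserstein geometry, but the bound need not vanish as $m$ grows. Under the same two Lipschitz assumptions, and none on the tasks, we determine the worst-case excess risk of the same estimator. With $B$ contexts per task, inputs of dimension $d_x$ and labeled examples of dimension $d$, it is of order

$$m^{-\frac1{kd+d_x}}\,\min\{kB^{1/k},\,k^2,\,\log m\}^{-1/d},$$

uniformly in all sample sizes. Deleting the first entry of the minimum gives a lower bound for every learner that outputs a member of the class. This bound is attained with $k^2$ examples per task, and with a single prompt per task when $\log\log m\le k$. We also treat learners with unrestricted outputs, and transformers with masks and positional encodings.

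## 1 Introduction

Transformers can solve a new task from a few examples placed in their prompt [Brown et al., 2020], and they can be trained for this purpose on a collection of tasks [Kirsch et al., 2022] [Müller et al., 2022]. Mroueh [2023] modeled such a learner as a Lipschitz function of the query and of the empirical measure of the demonstrations. His Theorem 4 bounds the few shot excess risk by a transport cost between two independent training sets. With $n$ queries per task, his Corollary 1 evaluates this bound as

$$\mathbb E_{\rho,\rho'\sim\mathbb P}W_1(\rho,\rho')+k^{-1/d}+n^{-1/d},\tag{1}$$

where $\mathbb P$ is the distribution of tasks. The number of tasks does not appear in (1).

Later work obtains decay in $m$ by restricting $\mathbb P$. Liu et al. [2026] assume that $\mathbb P$ has Wasserstein dimension at most $s$. They prove a rate $m^{-1/s}+N^{-1/d}$ for the infinite-context risk with $N$ examples per task, and transfer it to $k$ shots. Cole et al. [2026] place the tasks on a manifold. Two questions remain in the original setting: *What is the true few shot generalization error when only Lipschitz regularity is assumed? How many examples must each training task supply?*

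Our contributions are: (1) In Section 3 we replace (1) by matching upper and lower bounds for all $(m,n,B,k)$. We do the same for the U-statistic estimator suggested in Remark 2 of [Mroueh, 2023]. (2) In Section 4 we find the minimax rate up to constants whenever each task has $k^2$ examples or $\log\log m\le k$, and up to a factor $(\log m)^{1/(kd+d_x)}$ in all cases. Empirical risk minimization can miss this rate by a factor $k^{1/d}$. (3) In Section 5 we extend the upper bounds, for $\log m\gtrsim k$, to order-dependent predictors such as decoder transformers.

## 2 Preliminaries

Let $\mathcal X=[0,1]^{d_x}$, $\mathcal Y=[0,1]^{d_y}$ and $\mathcal Z=\mathcal X\times\mathcal Y$ carry the Euclidean norm $|\cdot|$, with $d_x,d_y\ge1$. Our upper bounds extend to all compact Euclidean domains by rescaling and Lipschitz extension. Put

$$d=d_x+d_y,\qquad D=kd+d_x\ge3 .$$

A *context* is a measure $\mu=\frac1k\sum_{\ell\le k}\delta_{z_\ell}$, and a *prompt* is a pair $(\mu,x)$. We use the metric $\mathsf d((\mu,x),(\mu',x'))=W_1(\mu,\mu')+|x-x'|$, where $W_1$ is the Wasserstein distance of order 1. Constants $c,C,C_0,\dots$, and those implicit in $\asymp$, depend only on $d_x,d_y$. We assume $m\ge3$.

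**Assumption 1.** *The loss $V:\mathcal Y\times\mathcal Y\to\mathbb R^+$ is $L_V$-Lipschitz.*

**Assumption 2.** *Every $f:\mathcal P(\mathcal Z)\times\mathcal X\to\mathcal Y$ in the class $\mathcal F$ is $L_{\mathcal F}$-Lipschitz for $\mathsf d$.*

We take $\mathcal F$ closed under uniform limits, so that minimizers exist.

## 3 Learning to Learn In-Context: Empirical Risk Minimization

For $\mathbb P\in\mathcal P(\mathcal P(\mathcal Z))$, the $k$-shot risk and the excess risk are

$$\mathcal R(f)=\mathbb E_{\rho\sim\mathbb P}\,\mathbb E_{z_1,\dots,z_k,(x,y)\sim\rho}V\Big(y,f\Big(\tfrac1k\sum_\ell\delta_{z_\ell},x\Big)\Big),\qquad \Delta(f)=\mathcal R(f)-\inf_{\mathcal F}\mathcal R .$$

The training tasks $\rho_1,\dots,\rho_m$ are i.i.d. from $\mathbb P$. Task $i$ supplies $N=n+kB$ i.i.d. examples, arranged into $n$ queries $(x_{ij},y_{ij})$ and $B$ contexts $\mu_{ib}$. The batched estimator $\hat f$ of [Mroueh, 2023] minimizes over $\mathcal F$

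$$\frac1{mnB}\sum_{i,j,b}V\big(y_{ij},f(\mu_{ib},x_{ij})\big).$$

The U-statistic estimator $\hat f^U$ instead averages, within each task, over all choices of $k$ demonstrations and one further query among the $N$ examples. Define

$$r(t)=m^{-1/D}\min\{t,k^2,\log m\}^{-1/d},\qquad r_*=m^{-1/D}\min\{k^2,\log m\}^{-1/d}.$$

**Theorem 1** (Sharp Few Shot Generalization). *Under Assumptions 1 and 2, for all $m,n,B,k$ and every $\mathbb P$,*

$$\mathbb E\Delta(\hat f)\le CL_V(1+L_{\mathcal F})\,r(kB^{1/k}),\qquad \mathbb E\Delta(\hat f^U)\le CL_V(1+L_{\mathcal F})\,r(N).$$

*Both bounds are sharp for all $m,n,B,k$. Under the square loss there are classes with $L_{\mathcal F}=1$ for which, respectively, $\sup_{\mathbb P}\mathbb E\Delta(\hat f)\ge c\,r(kB^{1/k})$ and $\sup_{\mathbb P}\mathbb E\Delta(\hat f^U)\ge c\,r(N)$, however ties are broken.*

The excess risk therefore vanishes as $m\to\infty$, uniformly in $\mathbb P,n,B,k$. This cannot be obtained by evaluating Theorem 4 of [Mroueh, 2023] more carefully. For $B\ge2$, the triangle inequality shows that the expected transport cost in that theorem is at least half the mean $W_1$ distance between two contexts from one task, whatever $m$ is.

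The following heuristic explains the rate. A task with $q\ge k$ equally likely atoms offers about $q^k/k!$ contexts, out of about $\varepsilon^{-kd}/k!$ that are distinguishable at resolution $\varepsilon$. This suggests an error $m^{-1/D}q^{-1/d}$, so small $q$ is hard. However, a context repeats about $k^2/q$ atoms, and each repetition lowers its dimension. This effect is negligible only when $q\gtrsim\min\{k^2,\log m\}$. The main work in the upper bound is to prove that no family of tasks is harder.

## 4 Learning to Learn In-Context: Minimax Rates

Let

$$\mathfrak M=\sup_{V,\mathcal F}\ \inf_{\tilde f}\ \sup_{\mathbb P}\ \mathbb E\Delta(\tilde f),$$

where $V,\mathcal F$ satisfy Assumptions 1 and 2 with $L_V=L_{\mathcal F}=1$. The learner $\tilde f$ knows $V$ and $\mathcal F$, sees the training data, and outputs a member of $\mathcal F$.

**Theorem 2** (Minimax Few Shot Rate). *For all $m,n,B,k$,*

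$$c\,r_*\le\mathfrak M\le C\min\{r(N),\ (\log m)^{1/D}r_*\}.$$

*In particular, $\mathfrak M\asymp r_*$ if $N\ge k^2$ or $\log\log m\le k$. The lower bound holds for the square loss, even if $\rho_1,\dots,\rho_m$ are revealed. The second upper bound uses one prompt per task.*

Until $m$ is doubly exponential in $k$, one labeled prompt from each task is thus as useful, in the minimax sense, as the entire task distribution. Some restriction on $m$ is necessary for this conclusion.

**Proposition 1** (Very Many Tasks). *For fixed $n,B,k$ and all sufficiently large $m$, we have $\mathfrak M\asymp r(N)$.*

For $n=B=1$ these results give the following rates, each to be multiplied by $m^{-1/D}$.

| Number of tasks | Empirical risk minimization | Minimax |
|---|---|---|
| $\log m\le k$ | $(\log m)^{-1/d}$ | $(\log m)^{-1/d}$ |
| $k\le\log m\le k^2$ | $k^{-1/d}$ | $(\log m)^{-1/d}$ |
| $k^2\le\log m\le e^k$ | $k^{-1/d}$ | $k^{-2/d}$ |
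| $m\to\infty$, $k$ fixed | $k^{-1/d}$ | $k^{-1/d}$ |

A learner that may leave $\mathcal F$ can also ignore the training tasks and fit each new task from its demonstrations. Let $\mathfrak M^{\rm all}$ be the minimax risk when arbitrary measurable predictors are allowed as outputs.

**Theorem 3** (Unrestricted Learners). *Let $d_x\ge3$. If $N\ge k^2$ or $\log\log m\le k$, then $\mathfrak M^{\rm all}\asymp\min\{r_*,k^{-1/d_x}\}$.*

For example, let $m=\lceil k^{ak}\rceil$ with $a>0$ fixed and $k\to\infty$. Then $r_*$ has order $k^{-(1+a)/d}(\log k)^{-1/d}$. Meta-training improves on the worst-case rate of task-by-task learning exactly when $a\ge d_y/d_x$.

## 5 Meta-Learning Transformers with Ordered Prompts

Encoder transformers without positional encodings satisfy Assumption 2 [Mroueh, 2023] [Liu et al., 2026]. Masks and positional encodings break the permutation invariance implicit in that assumption. When tasks are plentiful, a weaker condition suffices.

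**Proposition 2.** *Let $\log m\ge C_0k$, and average the empirical risk over all orderings of each context. The upper bounds of Theorem 1 then hold for every class of maps $f:\mathcal Z^k\times\mathcal X\to\mathcal Y$ with*

$$|f(z_{1:k},x)-f(z'_{1:k},x')|\le L_{\mathcal F}\big(\max_\ell|z_\ell-z'_\ell|+|x-x'|\big).$$

*This condition holds, with $L_{\mathcal F}$ independent of $k$, for softmax transformers with a fixed number of layers and heads, bounded weights, Lipschitz tokenwise layers, bounded positional encodings and arbitrary attention masks.*

## 6 Conclusion

Lipschitz regularity alone makes few shot meta-learning consistent, and we have found the exact worst-case rate of empirical risk minimization. The lower bounds use classes or losses that depend on the sample sizes, so a particular architecture may generalize faster. The estimator that is optimal with one prompt per task is not computationally efficient. When $N<k^2$, the exact order of $\mathfrak M$ between $\log m=e^k$ and the range of Proposition 1 remains open.

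## A Supplementary Material

### A.1 Related Work

**Rates.** For fixed $k$, the exponent $1/D$ is the classical one for Lipschitz classes in dimension $D$ [von Luxburg and Bousquet, 2004]. Permutation invariance is known to multiply the effective sample size by $k!$ in kernel regression [Tahmasebi and Jegelka, 2023], which corresponds to a factor $k^{-1/d}$ here. Our contribution is the exact joint dependence on all sample sizes, including the further gain that comes from prompts being mixtures of i.i.d. samples.

Catalano and Lavenant [2024] show that empirical meta-distributions can converge more slowly than any polynomial. The upper bound $\log\log m/\log m$ displayed in the arXiv version of their Theorem 4.1 appears to need an exponent $1/d$, and we do not use it. Li et al. [2023] bound in-context generalization through covering numbers and stability. Wakayama and Suzuki [2025] and Ching et al. [2026] analyze specific architectures on structured regression tasks.

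**Techniques.** Lemma 1 combines the nets of Kolmogorov and Tikhomirov [1959], chaining [Dudley, 1967] and the $\ell_1$–$\ell_2$ splitting of Rademacher sums [Montgomery-Smith, 1990]. Lemma 3 bounds an information radius in the sense of Sibson [1969]. Its logarithmic factor is analogous to the second-order capacity term of the Poisson channel [Wang and Wornell, 2014]. The one-prompt estimator borrows the counting idea of sample compression [Littlestone and Warmuth, 1986]. The lower bounds use random coding and Assouad's method. The softmax estimate in Proposition 2 is standard [Edelman et al., 2022].

### A.2 Proofs of Section 3

Replace $f$ by $f/(1+L_{\mathcal F})$ and $V(y,u)$ by $V(y,\Pi((1+L_{\mathcal F})u))/(L_V(1+L_{\mathcal F}))$, where $\Pi$ projects onto $\mathcal Y$. We may thus assume $L_V=L_{\mathcal F}=1$. As a function of $(z_1,\dots,z_k,x)\in[0,1]^D$, each $f$ is $2\sqrt d$-Lipschitz for the maximum norm.

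Let $V_f$ denote the loss of $f$ on a tuple $(z_1,\dots,z_k,(x,y))$. Let $\pi_i$ be the empirical law of the training tuples of task $i$, with each context listed in all $k!$ orders. For either estimator the empirical risk is $\frac1m\sum_i\pi_i(V_f)$, the $\pi_i$ are i.i.d., and $\mathbb E\pi_i(V_f)=\mathcal R(f)$. Symmetrization with independent fair signs $\epsilon_i$ bounds the expected excess risk by twice

$$\mathrm{Rad}=\frac1m\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_i\pi_i(V_f).$$

Set $t=kB^{1/k}$ for $\hat f$ and $t=N$ for $\hat f^U$. Also set

$$\beta=\frac3{2D},\qquad s=\frac1{1-\beta}\in(1,2],\qquad\theta=s-1 .$$

We use the following maximal inequality. If $W$ is a set of at most $e^H$ vectors with $|w_i|\le p_i$, and $1\le a\le2$, then

$$\mathbb E\max_{w\in W}\sum_i\epsilon_iw_i\le3H^{1-1/a}\|p\|_a.\tag{2}$$

To see this, put $u=\|p\|_aH^{-1/a}$. Coordinates with $p_i>u$ contribute at most $u^{1-a}\|p\|_a^a$. The others contribute at most $(2Hu^{2-a}\|p\|_a^a)^{1/2}$, by the sub-Gaussian maximal inequality.

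**Lemma 1** (Local Chaining). *Let $A\subset[0,1]^D$ be a cube of side $h$, and let $p_A=(\pi_i(A\times\mathcal Y))_{i\le m}$. For $0<\delta\le1$,*

$$\mathbb E_\epsilon\sup_f\sum_i\epsilon_i\pi_i(1_AV_f)\le C\big(\delta\|p_A\|_1+\|p_A\|_2+h^{3/2}\delta^{-1/2}\|p_A\|_s\big).$$

*Proof.* For $j\ge0$, cut $A$ into $\lceil h2^j\rceil^D$ equal cubes, ordered so that consecutive cubes touch. Round the value of $f$ at each center to a grid of mesh $2^{-j}$ in $\mathcal Y$. This gives a step function $f_j$ within $C2^{-j}$ of $f$. Its first value has at most $C2^{jd_y}$ possibilities, and each later value has at most $C$ given the previous one. The logarithm of the number of such functions is therefore at most

$$H_j=C\max\{j+1,(h2^{j+1})^D\}.\tag{3}$$

Telescope from a fixed constant function through $f_0,\dots,f_J$, where $\delta/2<2^{-J}\le\delta$. The remainder contributes at most $C\delta\|p_A\|_1$. The $j$-th link has coordinates bounded by those of $C2^{-j}p_A$, and takes at most $e^{2H_j}$ values.

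Apply (2) with $a=2$ if the first entry in (3) is the larger, and with $a=s$ otherwise. The link contributes at most

$$C2^{-j}\big(\sqrt{j+1}\,\|p_A\|_2+(h2^j)^{3/2}\|p_A\|_s\big).$$

Summing over $j\le J$ proves the claim. □

For a word $a\in[M]^k$, let $k_v$ count the occurrences of the letter $v$. Let $\operatorname{col}(a)=\sum_v(k_v-1)_+$ be the number of repetitions.

**Lemma 2** (Repetitions). *Let $k\ge2$, $a\sim\nu^{\otimes k}$ and $S=\sum_v\nu_v\min\{\nu_v,1/k\}$. For $0<u\le1$,*

$$\mathbb E\,u^{\operatorname{col}(a)}\le\exp(-c(1-u)k^2S).$$

*Proof.* After halving $c$, it suffices to treat $u\ge1/2$. Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983]. In particular, $\mathbb E\prod_v\phi(k_v)\le\prod_v\mathbb E\phi(k_v)$ for nonnegative nonincreasing $\phi$. Take $\phi(j)=u^{(j-1)_+}$ and put $\lambda_v=k\nu_v$.

If $\lambda_v\le1$, then $\Pr(k_v\ge2)\ge\binom k2\nu_v^2(1-1/k)^{k-2}\ge\lambda_v^2/(4e)$. By monotonicity in $\nu_v$, all $\lambda_v\le4$ satisfy

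$$\mathbb E\phi(k_v)\le1-(1-u)\min\{\lambda_v,\lambda_v^2\}/(16e).$$

If $\lambda_v>4$, then $\mathbb E\phi(k_v)\le u^{-1}e^{-(1-u)\lambda_v}\le e^{-(1-u)\lambda_v/2}$. Multiply these bounds and use $\sum_v\min\{\lambda_v,\lambda_v^2\}=k^2S$. □

**Lemma 3** (Spread of the Prompts of a Task). *Let $1/h$ be an integer with $M=h^{-d}\ge ek$, and let $Q=\min\{t,k^2,k\log(M/k)\}$. Summing over the grid cubes $A$ of side $h$,*

$$\frac1m\sum_A\|p_A\|_2\le\Big(\frac{(2eM/k)^kM}m\Big)^{1/2},\qquad \frac1m\mathbb E\sum_A\|p_A\|_s\le Ch^{-3/2}(mQ^k)^{-\beta}.$$

*Proof.* A cube $A$ consists of a word $a\in[M]^k$, recording the cells of the demonstrations, and one of $h^{-d_x}\le M$ query cells. Since $\pi_i$ is symmetric in the demonstrations, $p_{A,i}\le u_A:=\prod_vk_v!/k!$. Hence

$$\sum_A\|p_A\|_2\le\sum_A(u_A\|p_A\|_1)^{1/2}\le\Big(m\sum_Au_A\Big)^{1/2}.$$

As $\sum_Au_A=\binom{M+k-1}kh^{-d_x}$, the first bound follows.

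For the second bound, introduce the weights

$$w(a)=M^{-k}(M/k)^{\operatorname{col}(a)}\prod_vk_v!.$$

There are $\binom Mj\binom{k-1}{j-1}$ count vectors with $j$ distinct letters. Therefore

$$\sum_aw(a)\le\sum_j\binom{k-1}{j-1}\frac{k!}{j!\,k^{k-j}}\le2^k.$$

Let $p(a)$ be the $\pi_1$-probability of the word $a$. Hölder's and Jensen's inequalities give

$$\frac1m\mathbb E\sum_A\|p_A\|_s\le\Big(\frac{2^kh^{-d_x}}m\Big)^\beta\Psi^{1/s},\qquad\Psi=\mathbb E\sum_ap(a)\Big(\frac{p(a)}{w(a)}\Big)^\theta .$$

Put $\alpha=k\theta$. Since $\theta/s=\beta$ and $k\beta\le1$, it suffices to prove

$$\Psi\le C(M/Q)^\alpha.\tag{4}$$

For $k=1$ this is immediate, because $Q=1$ and $w=1/M$. Let $k\ge2$, so that $1/d\le\alpha\le6/7$. Condition on $\rho_1$, and let $\nu$ be its vector of cell masses. By exchangeability, $\Psi=\mathbb E(p(a)/w(a))^\theta$, where now $a\sim\nu^{\otimes k}$ is the word of the first $k$ demonstrations.

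For any probability vector $\zeta$, put $G_\zeta=\frac1k\sum_\ell\min\{\zeta_{a_\ell},1/k\}$. We have $\zeta_v=\min\{\zeta_v,1/k\}\max\{k\zeta_v,1\}$, and

$$\prod_{v:k_v\ge1}\frac{\max\{k\zeta_v,1\}^{k_v}}{k_v!}\le\exp\sum_{v:k_v\ge1}(k\zeta_v+1)\le e^{2k}.$$

The arithmetic–geometric mean inequality thus yields

$$\zeta^{\otimes k}(a)/w(a)\le(e^2MG_\zeta)^k(k/M)^{\operatorname{col}(a)}.\tag{5}$$

We apply (5) to each estimator, with $S$ as in Lemma 2.

* For $\hat f$, we have $\mathbb E[p(a)\mid a]\le\prod_vk_v!/(Bk!)+\nu^{\otimes k}(a)$ and $Bk!\ge(t/e)^k$. So $\mathbb E[p(a)/w(a)\mid a]\le(e^2MG)^k(k/M)^{\operatorname{col}(a)}$ with $G=G_\nu+1/t$.
* For $\hat f^U$, let $\hat\nu$ be the cell frequencies of the $N$ examples. Then $p(a)\le\frac{N^k(N-k)!}{N!}\hat\nu^{\otimes k}(a)\le e^k\hat\nu^{\otimes k}(a)$. So $p(a)/w(a)\le(e^3MG)^k(k/M)^{\operatorname{col}(a)}$ with $G=G_{\hat\nu}$.

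In both cases $\mathbb EG\le S+1/t$. In the second case this follows from $\mathbb E[\hat\nu_{a_\ell}\mid a_\ell]\le\nu_{a_\ell}+1/N$ and concavity. Put $u=(k/M)^\theta$. Jensen's inequality, Hölder's inequality and $1-\alpha\ge1/7$ give

$$\Psi\le CM^\alpha\,\mathbb E[G^\alpha u^{\operatorname{col}(a)}]\le CM^\alpha(S+1/t)^\alpha\big(\mathbb Eu^{\operatorname{col}(a)}\big)^{1/7}.$$

Since $\theta\ge1/(kd)$, we have $(1-u)k^2\ge cQ$. Lemma 2 and $t\ge Q$ now give

$$\Psi\le C(M/Q)^\alpha(1+QS)e^{-cQS}\le C(M/Q)^\alpha,$$

uniformly in $\rho_1$. This proves (4). □

*Proof of Theorem 1, upper bounds.*

**Case $\log m\ge C_0k$.** Choose $1/h=\lceil(km^{1/(12k)})^{1/d}\rceil$. For $C_0$ large, we have $M\ge ek$ and $(2eM/k)^kM\le C^km^{1/6}\le m^{1/4}$. Moreover $Q\ge\frac1{12}\min\{t,k^2,\log m\}$. Sum Lemma 1 over the cubes with $\delta=(mQ^k)^{-1/D}$ and apply Lemma 3:

$$\mathrm{Rad}\le C(\delta+m^{-3/8}).$$

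Since $1\le Q\le k^2$ and $D\ge2k$, we have $Q^{-k/D}\le Q^{-1/d}Q^{1/D}\le2Q^{-1/d}$. Thus $\delta\le Cr(t)$. Also $m^{-3/8}\le Cm^{-1/3}(\log m)^{-1/d}\le Cr(t)$.

**Case $\log m<C_0k$.** Here $r(t)\ge c(\log m)^{-1/d}$, and we may assume $m\ge e^4$. Let $1/h=\lfloor(\frac14\log m)^{1/d}\rfloor$ and $M=h^{-d}$.

Given a measure on $\mathcal Z$, move its mass to the $M$ cell centers. Order the centers along a path with steps of length $h$, and round the cumulative masses down to multiples of $1/M$. The total $W_1$ cost is at most $Ch$, and there are at most $\binom{2M-1}M\le4^M$ outcomes.

The prompts therefore split into at most $4^MM$ sets of diameter $Ch$. Each $f$ is within $Ch$ of a function that is constant on these sets and takes values in a fixed grid of at most $M$ points. By (2),

$$\mathrm{Rad}\le Ch+C(4^MM^2/m)^{1/2}\le C(\log m)^{-1/d}.\qquad\square$$

The lower bounds use a small-ball estimate. Let $\xi_1,\dots,\xi_j\in\mathbb R^d$ be independent with densities at most $C$, and let $\Xi$ be a fixed set of at most $q$ points. Then $\mathbb Ee^{-\operatorname{dist}(\xi_i,\Xi)/\varepsilon}\le Cq\varepsilon^d$, so Markov's inequality gives

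$$\Pr\Big(\sum_{i\le j}\operatorname{dist}(\xi_i,\Xi)\le b\varepsilon\Big)\le e^b(Cq\varepsilon^d)^j.\tag{6}$$

For a real function $g$ on $\mathcal P(\mathcal Z)\times\mathcal X$, write $f_g=(\frac12+g,\frac12,\dots,\frac12)$.

*Proof of Theorem 1, lower bounds.* We have $r(t)=\max\{r_*,m^{-1/D}t^{-1/d}\}$. The bound $cr_*$ is proved for all $\mathcal F$-valued learners in A.3. For the other term, put $\varepsilon=cm^{-1/D}t^{-1/d}$.

Let a task be uniform on $q=(k+1)^2$ atoms, drawn independently and uniformly from $\{z\in\mathcal Z:y_1\le1/4\}$. The empirical risk involves at most $K=mq(et/k)^k$ distinct prompts.

With probability at least $1/2$, a test prompt uses $k+1$ distinct atoms, which are then independent and uniform. Given this event, (6) bounds the probability that it lies within $\varepsilon$ of a fixed set $E$ of at most $K$ prompts by

$$Ke^k(Ck\varepsilon^d)^k(2\varepsilon)^{d_x}\le C^kmt^k\varepsilon^D\le1/2,$$

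if $c$ is small. Thus $g_E=\min\{\varepsilon,\mathsf d(\cdot,E)\}$ has mean at least $\varepsilon/4$.

Let $\mathcal F$ consist of all such $f_{g_E}$ and the constant predictor $f_{\varepsilon/32}$. For $0\le g\le1/2$, the square loss of $f_g$ exceeds that of $f_0$ by $g(1-2y_1)+g^2\in[g/2,2g]$. Taking $E$ to be the training prompts shows that the constant predictor is never an empirical minimizer. Every minimizer therefore has excess risk at least $\varepsilon/8-\varepsilon/16$. □

### A.3 Proofs of Section 4

Let $\mathcal F_\varepsilon=\{f_g:|g|\le\varepsilon,\ g\text{ is 1-Lipschitz}\}$. For two sets of prompts $E^+,E^-$, define

$$g^*=\tfrac12\min\{\varepsilon,\mathsf d(\cdot,E^-)\}-\tfrac12\min\{\varepsilon,\mathsf d(\cdot,E^+)\}.\tag{7}$$

Then $f_{g^*}\in\mathcal F_\varepsilon$. On $E^\pm$ we have $\pm g^*\ge0$, and $\pm g^*=\varepsilon/2$ at those points whose distance to $E^\mp$ is at least $\varepsilon$. All losses used below become 1-Lipschitz after division by a constant.

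*Proof of Theorem 2, lower bound.*

**Construction.** Additional tasks only help the learner, so we may assume that $m$ exceeds a large constant. Put

$$L=\lceil\log m\rceil,\quad\kappa=\min\{k,L\},\quad q_0=\min\{k^2,L\}=\min\{\kappa^2,L\}\ge\kappa,$$

$$q=48q_0,\quad T=48m,\quad\gamma=1/(3072d_x),\quad D'=\kappa d+d_x .$$

Let $0<\varepsilon\le\eta r_*$, where $\eta$ is a small constant. Since $m^{-1/D'}\ge1/e$ when $\kappa<k$, we have

$$\varepsilon\le6\eta\,q_0^{-1/d}m^{-1/D'}.\tag{8}$$

Split $\mathcal X$ into $J^{d_x}$ equal cubes, with $J=\lfloor1/(16d_x\varepsilon)\rfloor$. Independently for each $\tau\le T$, draw a set $\Xi_\tau$ of $q$ independent uniform points

$$\xi=(x,v,y')\in\mathcal X\times[\gamma,2\gamma]\times[0,1]^{d_y-1}.$$

Also draw an independent fair sign for each cube, defining $\sigma_\tau:\mathcal X\to\{\pm1\}$. Task $\tau$ is uniform on the $q$ points $(x,\frac12+\sigma_\tau(x)v,y')$. The map recovering $\xi$ from such a point is 1-Lipschitz.

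Let $\mathbb P$ be uniform on these $T$ tasks. Probabilities below include the draw of $\mathbb P$. For a given $\mathbb P$, let $\Gamma(g)$ be the test expectation of $(2y_1-1)g(\mu,x)$.

**A good predictor exists.** A test prompt comes from an index $\tau$ and draws $\xi_0,\dots,\xi_k$ with replacement from $\Xi_\tau$, where $\xi_0$ gives the query $x$. Call it *ambiguous* if, for some $\tau'\ne\tau$,

$$\frac1k\sum_{\ell=1}^k\operatorname{dist}(\xi_\ell,\Xi_{\tau'})\le\varepsilon\quad\text{and $x$ is within $\varepsilon$ of an input of task }\tau' .$$

Let $\mathcal A$ be the same event with $\kappa$ replacing $k$, and with $2\varepsilon$ replacing $\varepsilon$ in the first inequality. The order of the demonstrations is uniformly random, so Markov's inequality gives $\Pr(\text{ambiguous})\le2\Pr(\mathcal A)$.

Let $j$ be the number of repetitions among $\xi_1,\dots,\xi_\kappa$, so that $\mathbb Ej\le\kappa^2/(2q)$. Outside an event of probability at most $2/48$, the atom $\xi_0$ is not among these draws and $j<\kappa^2/(2q_0)$. The latter implies $j\le\kappa/2$. It also implies $j\log m\le\kappa^2/2$, because either $q_0=L$, or $q_0=\kappa^2$ and $j=0$.

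Condition on any such choice of atom indices. By (6), (8) and a union bound over $\tau'$, the probability of $\mathcal A$ is at most

$$Te^{2\kappa}(Cq\varepsilon^d)^{\kappa-j}\,q(2\varepsilon)^{d_x}\le(C\eta)^\kappa m^{jd/D'}\le(C\eta)^\kappa e^{\kappa/2}\le1/48 .$$

Hence $\Pr(\text{ambiguous})\le1/8$. The query lies within $\varepsilon$ of the boundary of its cube with probability at most $2d_x\varepsilon J\le1/8$.

Let $E^\pm$ contain all prompts that some task $\tau$ can generate with $\sigma_\tau(x)=\pm1$. Suppose the test prompt is not ambiguous and its query is not near a boundary. It is then $\varepsilon$-far from all prompts of other tasks, and from all prompts of its own task with the opposite sign. So (7) satisfies

$$\mathbb E\Gamma(g^*)\ge\tfrac34\gamma\varepsilon.\tag{9}$$

**No learner finds it.** Let $\hat g$, with $|\hat g|\le\varepsilon$, be computed from the revealed training tasks. The test index is among the training indices with probability at most $1/48$. This event contributes at most $4\gamma\varepsilon/48$ to $\mathbb E\Gamma(\hat g)$.

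Otherwise $\hat g$ is independent of the test task. Condition on everything except the sign of the query's cube in that task, and let $\mu^\pm$ be the two possible contexts. The conditional contribution is $v(\hat g(\mu^+,x)-\hat g(\mu^-,x))$, where $v\le2\gamma$.

Let $k_*$ count the demonstrations in the query's cube. Then $\mathbb Ek_*/k\le1/q+J^{-d_x}$. The contexts agree if $k_*=0$, and $W_1(\mu^+,\mu^-)\le4\gamma k_*/k$. Consequently

$$\mathbb E\Gamma(\hat g)\le4\gamma\Big(\frac\varepsilon{48}+\frac\omega q+\omega J^{-d_x}\Big),\tag{10}$$

where $\omega=k\varepsilon$ in general, and $\omega=\min\{k\varepsilon,2\gamma\}$ if $\hat g$ is 1-Lipschitz.

Now take $\varepsilon=\eta r_*$ and $\mathcal F=\mathcal F_\varepsilon$. Then $\omega J^{-d_x}\le64d_x\gamma\varepsilon=\varepsilon/48$. If $k\le L$, then $\omega/q\le k\varepsilon/q\le\varepsilon/48$. If $k>L$, then $\varepsilon\ge\eta e^{-1}L^{-1/2}\ge1/L$ for large $m$, and again $\omega/q\le\varepsilon/48$. Thus $\mathbb E\Gamma(\hat g)\le\gamma\varepsilon/4$.

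Under the square loss, $\mathcal R(f_g)=\mathcal R(f_0)+\mathbb Eg^2-\Gamma(g)$. By (9), the excess risk averaged over $\mathbb P$ is at least $\gamma\varepsilon/2-\varepsilon^2\ge\gamma\varepsilon/4$. Some $\mathbb P$ attains this bound. □

*Proof of Theorem 2, upper bound.* Theorem 1 gives $Cr(N)$. This also settles the second bound if $m$ is bounded, or if $\log m\le k$, when $r(N)=r_*$. So assume that $k<\log m$ and that $m$ is large. Put

$$T=\lfloor m/(k^8\log m)\rfloor\ge\sqrt m .$$

Consider all data sets with $T$ tasks and $k^2+1$ examples per task, each example lying on the regular grid of $m^d$ points in $\mathcal Z$. For each one, choose a minimizer in $\mathcal F$ of its U-statistic risk. These minimizers form a finite class $\mathcal F_0$ that does not depend on $\mathbb P$, and

$$\log|\mathcal F_0|\le T(k^2+1)d\log m\le\Lambda:=2dm/k^6.$$

Our learner minimizes the empirical risk over $\mathcal F_0$, using one prompt from each of the $m$ actual tasks.

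To bound the approximation error, draw a hypothetical data set of the above size from $\mathbb P$ and round it to the grid. Rounding changes every empirical risk by at most $C/m$. The associated member of $\mathcal F_0$ is therefore a $C/m$-approximate minimizer for the unrounded data. The bound on $\mathrm{Rad}$ in A.2, with $T$ tasks, and $k^{8/D}\le C$ give

$$\min_{f\in\mathcal F_0}\Delta(f)\le CT^{-1/D}\min\{k^2,\log T\}^{-1/d}+C/m\le C(\log m)^{1/D}r_* .$$

To bound the estimation error, chain over $\mathcal F_0$, using (3) with $h=1$ and (2) with $a=2$:

$$\mathrm{Rad}(\mathcal F_0)\le\frac C{\sqrt m}\sum_{j\ge0}2^{-j}\min\{\Lambda,2^{(j+1)D}\}^{1/2}\le\frac{C\Lambda^{1/2-1/D}}{\sqrt m}\le\frac{Cm^{-1/D}}k .$$

Here the summands first grow by a factor at least $\sqrt2$ and then halve, and we used $1/2-1/D\ge1/6$. Since $d\ge2$, the last expression is at most $Cr_*$. □

*Proof of Proposition 1.* By Theorem 2, it suffices to prove $\mathfrak M\ge cm^{-1/D}N^{-1/d}$ when $N\le k^2$. Limits are taken as $m\to\infty$, and the terms $O(\cdot)$ and $o(\cdot)$ may depend on $k$.

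**Construction.** For an even integer $J$, put $\varepsilon=1/(2J)$. Let $I$ contain $J/2$ multiples of $\varepsilon$ from each of $[0,\frac14]$ and $[\frac34,1]$. The *sign* of a point of $I^d$ is the sign of $y_1-\frac12$. Let $\Omega$ be the set of prompts on this grid whose $k+1$ inputs are distinct, so that $|\Omega|\sim J^D/k!$.

A prompt has at most $C_1^k$ elements of $\Omega$ at distance less than $\varepsilon$. Indeed, the queries must agree, and the displacement in an optimal matching is $\varepsilon$ times an integer vector of length $kd$ and $\ell_1$ norm at most $k\sqrt d$.

Put $\lambda=1/100$, $p=\lambda C_1^{-k}$ and $q=100(k+1)^2$. Choose the least even $J$ with $mN\binom Nk\le\lambda p|\Omega|$. For large $m$, this gives $J^D\le C^kmN^k$, hence $\varepsilon\ge cm^{-1/D}N^{-1/d}$.

Draw independent labels $F(e)$, $e\in\Omega$, equal to $+1$ or $-1$ with probability $p$ each, and to $0$ otherwise. A tuple $\mathbf z\in(I^d)^q$ generates $R=q\binom{q-1}k$ prompts, by choosing $k$ entries and one further query entry. Let $\chi_F(\mathbf z)$ indicate that all these prompts lie in $\Omega$ and that $F$ labels each with the sign of its query entry. Under $\mathbb P_F$, a task is the empirical measure of a tuple $\mathbf z$ whose density with respect to the uniform law is

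$$(\lambda p^R+\chi_F(\mathbf z))/Z_F,$$

where $Z_F$ is the normalizing constant.

**The law of a prompt.** With probability $1-o(1)$, two independent uniform tuples generate $2R$ distinct prompts in $\Omega$. Chebyshev's inequality therefore gives $Z_F\to(1+\lambda)p^R$ in probability.

Now condition both tuples so that their first $k+1$ entries yield the prompt $e$ with query sign $\sigma$. With probability $1-o(1)$, their other $2(R-1)$ prompts are distinct elements of $\Omega\setminus\{e\}$, since each involves a later entry or the still random label of entry $k+1$. Chebyshev's inequality again shows that, under $\mathbb P_F$, the first $k+1$ entries yield $(e,\sigma)$ with probability

$$\frac{\lambda p+1\{F(e)=\sigma\}+o_P(1)}{(1+\lambda)\,2p|\Omega|}.\tag{11}$$

The error term is bounded, and it tends to zero in mean uniformly in $e$. This remains true given $F(e)$, because $p$ is fixed.

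Let $[u]_a$ denote $u$ clipped to $[-a,a]$. Take $\mathcal F=\mathcal F_\varepsilon$ and $V(y,u)=1-[y_1-\frac12]_{1/4}[u_1-\frac12]_\varepsilon$. For a predictor $f$, put

$$g=[f_1-\tfrac12]_\varepsilon,\qquad\Phi(g)=\frac1{2p|\Omega|}\sum_{e\in\Omega}F(e)g(e).$$

A test prompt uses distinct entries with some probability $p_0\ge1-\lambda$. By (11), $4(1-\mathcal R(f))$ differs from $\frac{p_0}{1+\lambda}\Phi(g)$ by at most $(\lambda+o_P(1))\varepsilon$, uniformly in $f$. The predictor (7) with $E^\pm=F^{-1}(\pm1)$ has $\mathbb E\Phi(g^*)\ge(1-pC_1^k)\varepsilon/2=(1-\lambda)\varepsilon/2$.

**Testing one label.** Give the learner the first $N$ entries $\mathbf u$ of each training tuple. By exchangeability, it can simulate its actual sample from these. Fix $e$ and the other labels, and let $P_\pm$ be the laws of $\mathbf u$ when $F(e)=\pm1$. We bound $H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$.

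Let $b(\mathbf u)$ be the probability that a uniform completion of $\mathbf u$ generates $e$. Its uniform mean is $O(1/|\Omega|)$, and $b(\mathbf u)=O(1/J)$ unless $\mathbf u$ itself generates $e$. The unnormalized densities of $P_\pm$ differ by at most $b$, and the normalizing constants differ by $O(1/|\Omega|)$. These densities and constants all lie in $[\lambda p^R,2]$.

The tuples $\mathbf u$ that do not generate $e$ thus contribute $O(1/(J|\Omega|))=o(1/m)$ to $H^2$. The others contribute at most their mass under $P_++P_-$. By (11), this mass is at most

$$(1+o_P(1))\frac{N\binom Nk}{p|\Omega|}\le\frac{\lambda+o_P(1)}m .$$

Hence $\mathrm{TV}(P_+^{\otimes m},P_-^{\otimes m})\le\sqrt{mH^2}\le\sqrt\lambda+o_P(1)$. It follows that $\mathbb E[F(e)\hat g(e)]\le2p\varepsilon(\sqrt\lambda+o(1))$, so $\mathbb E\Phi(\hat g)\le(\sqrt\lambda+o(1))\varepsilon$. The average excess risk is at least

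$$\frac\varepsilon4\Big[\frac{1-\lambda}{1+\lambda}\Big(\frac{1-\lambda}2-\sqrt\lambda\Big)-2\lambda-o(1)\Big]\ge\frac\varepsilon{20}.\qquad\square$$

*Proof of Theorem 3.* Theorem 2 gives $\mathfrak M^{\rm all}\le Cr_*$. For the other upper bound, predict with the 1-Lipschitz map $\mathcal X\to\mathcal Y$ that minimizes the loss on the $k$ demonstrations. Apply the proof of Lemma 1 in dimension $d_x\ge3$, with $k$ observations, $h=1$ and $\delta=k^{-1/d_x}$. On every task, the expected risk is within $Ck^{-1/d_x}$ of that of the best 1-Lipschitz map. Every $f(\mu,\cdot)$ with $f\in\mathcal F$ is such a map, so $\mathfrak M^{\rm all}\le Ck^{-1/d_x}$.

For the lower bound, first suppose $k\le\lceil\log m\rceil$. Use the construction from Theorem 2 with

$$\varepsilon=\eta\min\{r_*,k^{-1/d_x}\},\qquad\mathcal F=\mathcal F_\varepsilon,\qquad V(y,u)=1-(2y_1-1)[u_1-\tfrac12]_\varepsilon .$$

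Every predictor has risk $1-\Gamma(g)$ for some $|g|\le\varepsilon$. We have $k/q\le1/48$, and $kJ^{-d_x}\le(32d_x\eta)^{d_x}\le1/48$ for small $\eta$. So (9) and (10), with $\omega=k\varepsilon$, give excess risk at least $\gamma\varepsilon/2$.

If $k>\lceil\log m\rceil$, give the learner $\lceil e^k\rceil$ tasks instead. For that number of tasks $r_*\ge ck^{-1/d}\ge ck^{-1/d_x}$, and the previous case applies. □

### A.4 Proofs of Section 5

*Proof of Proposition 2.* The case $\log m\ge C_0k$ of the proof of Theorem 1 uses only two facts about the predictors and their ordering. Each $f$ is Lipschitz for the maximum norm on $[0,1]^D$, and each $\pi_i$ is symmetric in the demonstrations. Both hold here.

For transformers, suppose all tokens entering a layer have norm at most $R$ and each is perturbed by at most $\delta$. Every attention score changes by at most $2R\|W_Q\|\|W_K\|\delta$. On any index set, softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, since its derivative in direction $v$ has coordinates $p_j(v_j-\langle p,v\rangle)$.

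Whatever the mask, each head output therefore has norm at most $\|W_V\|R$ and changes by at most $\|W_V\|(1+4R^2\|W_Q\|\|W_K\|)\delta$. Bounded positional encodings, residual connections and Lipschitz tokenwise maps preserve bounds of this form. Composing the layers gives a constant independent of $k$. □
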